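\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[top=2.2cm,bottom=2.3cm,left=2.7cm,right=2.7cm]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Stable}{\mathcal S}
\newcommand{\tC}{\widetilde C}
\newcommand{\tM}{\widetilde M}

\title{How Many Past Participants Explain a Stable Matching?\\
Optimal and Common Augmentations under Population Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Every stable matching of a responsive many-to-one market is the end point of
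some history of entries and exits, if temporary agents may be added. The known
construction uses one temporary agent for each doctor and each hospital seat,
and is tailored to the target matching. We show that a single temporary agent,
tailored to the target, is enough. This is optimal, and it holds in every
finite many-to-many market with contracts in which choice is substitutable and
consistent.

We then construct one augmentation that serves all targets. Suppose the market
has $N$ agents, original capacities are fixed, and each pair of agents,
temporary or not, shares at most one contract. Then $N$ temporary agents
suffice in many-to-one markets and $3N$ in many-to-many markets. Linearly many
are necessary in the worst case, already for marriage markets. If a pair may
share arbitrarily many new contracts, five temporary agents suffice.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

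The matching observed in a market is what remains after earlier arrivals and
departures have been absorbed. Some of the agents who shaped it are no longer
there. An analyst who sees only the present participants may therefore ask how
many unobserved ones must be postulated to account for a given stable
matching, and whether the same ones can account for every stable matching.

Two lines of work lie behind these questions. The first concerns sequential
entry. When agents arrive one at a time and stability is restored after each
arrival, some stable matchings may never occur \citep{Ma1996,KlausKlijn2007},
and recognizing those that do is NP-complete \citep{Cheng2016}. The second
describes how a stable market absorbs a population shock through a chain of
offers \citep{BlumRothRothblum1997,Cantala2004,HatfieldMilgrom2005}. Its
lattice structure is developed further by \citet{Millan2022} and
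\citet{BonifacioJuarezManasero2024}.

\citet{Yang2026} joins the two lines and is the closest predecessor of this
paper. Yang shows that repeated entry and exit of the terminal agents can still
miss a stable matching, whereas temporary agents make every stable matching of
a responsive many-to-one market reachable. The construction depends on the
target and uses $|D|+\sum_h q_h$ temporary agents, where $D$ is the set of
doctors and $q_h$ is the capacity of hospital $h$. That paper leaves open how
many temporary agents are needed, whether one augmentation can serve all
targets, and whether the result survives substitutable choice, many-to-many
matching, or contracts. We address all three questions. Throughout, markets
are finite, choice is substitutable and consistent, and an augmentation
preserves the capacities of the original agents and their choices among the
original contracts.

Our first result is negative. Call an augmentation \emph{common} if it supports
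every stable outcome, and \emph{simple} if it creates at most one contract for
each pair of agents. For every multiple $n$ of four, there is an $n$-by-$n$
marriage market in which a simple common augmentation needs at least $n/8$
temporary agents (Theorem~\ref{thm:lower}). The market contains $n^2/8$ small
configurations, each of which can form only if a temporary partner occupies
one of eight specific positions in the preference lists.

Our second result shows that a single target is far cheaper. In every
many-to-many market with contracts, each stable outcome is reachable with one
temporary agent (Theorem~\ref{thm:one}). That agent is a doctor. In a
many-to-many market she may hold several positions. In a many-to-one market she
needs only one, and responsive markets and marriage markets remain in their
classes.

Our third group of results constructs common augmentations. Let $H$ be the set
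of hospitals and $\Delta$ the largest number of contracts involving one
hospital. There is a simple common augmentation with $|H|+\Delta$ temporary
agents in many-to-one markets (Theorem~\ref{thm:common}) and with
$3(|H|+\Delta)$ in general (Theorem~\ref{thm:general}). In responsive markets
$|H|+\Delta\le|D|+\sum_hq_h$, so the whole stable set is supported with no more
agents than Yang uses for one matching. If simplicity is dropped, five
temporary agents suffice, at the price of possibly exponentially many new
contracts (Theorem~\ref{thm:five}).

In summary, let $\kappa_M(\mu)$ be the least number of temporary agents that
supports the stable outcome $\mu$ of $M$. Let $K(N)$ be the worst-case number
needed by a simple common augmentation, over markets with at most $N$ agents
and at most one contract per pair. Then
\[
  \max_{M,\mu}\kappa_M(\mu)=1
  \qquad\text{and}\qquad
  K(N)=\Theta(N).
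\]

Several ingredients have precedents. Inserting a temporary partner just below
a target partner is the device of \citet{Yang2026}, and it acts like the list
truncations of \citet{GaleSotomayor1985}. The power of one surplus agent
appears in \citet{AshlagiKanoriaLeshno2017} for random markets and in
\citet{Gonczarowski2014}, where the short side forces a matching by reordering
its lists. Here the original rankings are arbitrary and cannot be reordered.
\citet{EnFaenza2025} use auxiliary agents with substitutable choice to shape
the lattice of stable matchings, a static problem. Finally, our lower bound
localizes the last-entrant argument of \citet{Yang2026} and applies it to a
product of cyclic markets, in the style of \citet{IrvingLeather1986}.

Section~\ref{sec:model} sets out the model, and Section~\ref{sec:negative}
proves the lower bound. Section~\ref{sec:one} treats a single target and
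Section~\ref{sec:common} treats common augmentations.
Section~\ref{sec:discussion} interprets the results and lists what remains
open.

\section{Markets and Historical Reachability}
\label{sec:model}

\subsection{Markets with contracts}

We use the framework of many-to-many matching with contracts
\citep{HatfieldKominers2017}. A market $M$ has finite disjoint sets $D$ of
doctors and $H$ of hospitals, and a finite set $X$ of contracts, each between
one doctor and one hospital. For $A\subseteq X$, let $A_v$ be the contracts in
$A$ that involve agent $v$, and write $A+x$ for $A\cup\{x\}$. Agent $v$ has a
capacity $q_v\ge1$ and a choice function with $C_v(A)=C_v(A_v)\subseteq A_v$
and $|C_v(A)|\le q_v$. Every choice function is assumed to be
\begin{itemize}
\item \emph{substitutable}: $B\subseteq A$ implies
      $C_v(A)\cap B\subseteq C_v(B)$; and
\item \emph{consistent}: $C_v(A)\subseteq B\subseteq A$ implies
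      $C_v(B)=C_v(A)$.
\end{itemize}
Put $C_D(A)=\bigcup_{d\in D}C_d(A)$ and $C_H(A)=\bigcup_{h\in H}C_h(A)$. We say
that $v$ \emph{would add} $x$ to $A$ if $x\in C_v(A+x)$.

An outcome $\mu\subseteq X$ is \emph{stable} if it is individually rational,
that is, $C_D(\mu)=C_H(\mu)=\mu$, and no $x\notin\mu$ \emph{blocks} it, that
is, would be added to $\mu$ by both its parties. We write $\Stable(M)$ for the
set of stable outcomes.

A market is \emph{many-to-one} if all doctors have capacity one. An agent of
capacity one chooses the best acceptable contract according to a strict
ranking. A \emph{responsive market} is a many-to-one market with at most one
contract per pair in which each hospital chooses its $q_h$ best acceptable
contracts, or all of them if there are fewer, according to a strict ranking.
A \emph{marriage market} is a responsive market with all capacities one.

We use three standard facts. Substitutability gives
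$C_v(A\cup B)\subseteq C_v(A)\cup B$, so consistency gives path independence,
$C_v(A\cup B)=C_v(C_v(A)\cup B)$. In the same way,
\begin{equation}
\label{eq:add}
  \begin{gathered}
  \text{if $C_v(A)=A_v$ and $v$ would add no member of $E\setminus A$ to $A$,}\\
  \text{then }C_v(A\cup E)=A_v.
  \end{gathered}
\end{equation}
Consequently, for stable $\mu$ and $E\subseteq X_v$,
\begin{equation}
\label{eq:envy}
  \begin{gathered}
  \text{if each member of $E\setminus\mu$ would be added to $\mu$ by its other party,}\\
  \text{then }C_v(\mu\cup E)=\mu_v.
  \end{gathered}
\end{equation}

\subsection{Proposal-chain continuation}

A contract is \emph{active} when both its parties are present. Stability for a
population refers to its active contracts. Suppose the current outcome is
stable and one agent enters or exits. Let $X'$ be the contracts active after
this event, and let $Y^0$ be the part of the old outcome that lies in $X'$.

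If a doctor has entered or a hospital has left, the doctors propose. The state
consists of a tentative outcome $Y$ and a set $R$ of refused contracts.
Initially $Y=Y^0$ and
\[
  R=R^0:=\{x\in X'\setminus Y^0: x\notin C_H(Y^0+x)\}.
\]
Contracts in $X'\setminus R$ are \emph{available}. As long as there is a
contract $x\in C_D(X'\setminus R)\setminus Y$, one such contract is offered.
Then $Y$ is replaced by $C_H(Y+x)$, and the contracts rejected in this choice
join $R$. If a hospital has entered or a doctor has left, the sides are
interchanged.

In marriage markets this is the proposal chain of \citet{Yang2026}, with
applications that are certain to fail omitted. The same is true of the
doctor-initiated chains that Yang defines for responsive markets. The next
lemma collects familiar properties of deferred acceptance and vacancy chains
\citep{BlumRothRothblum1997,Cantala2004,HatfieldMilgrom2005} in the form we
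need. It has a mirror image for proposing hospitals.

\begin{lemma}[Continuation]
\label{lem:continuation}
Suppose the doctors propose.
\begin{enumerate}[label=(\roman*)]
\item At every step $Y\cap R=\emptyset$, $Y\subseteq C_D(X'\setminus R)$, and
      $C_H(Y\cup R)=Y$. The process stops at a stable outcome $\nu$ that does
      not depend on the order of offers.
\item A doctor other than the entrant makes no offer until she has lost a
      contract, through the event or through a rejection.
\item Let $\lambda$ be stable for a population that contains the current one
      and has the same hospitals. If $C_H(\lambda\cup Y^0)=\lambda$, then
      $C_H(\lambda\cup\nu)=\lambda$, and $C_d(\lambda\cup\nu)=\nu_d$ for every
      present doctor $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The remaining hospitals keep their holdings, so $C_H(Y^0\cup R^0)=Y^0$ by
\eqref{eq:add}. Consider a doctor $d$ who was present before the event. By
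\eqref{eq:envy}, her old holding was her choice from that holding together with
the contracts that hospitals would have added. Her available contracts are this
menu, less any contracts with a departed hospital. Hence
$Y^0_d\subseteq C_d(X'\setminus R^0)$, with equality if she lost nothing. Her
menu changes only when one of her contracts is rejected. This proves (ii) and
the initial case of the invariants in (i).

An offer $x$ adds the new element $x$ to $Y\cup R$, so the process is finite.
Path independence gives $C_H((Y\cup R)+x)=C_H(Y+x)$, and substitutability shows
that the contracts still held are still chosen by their doctors. Thus the
invariants persist. At the end,
$\nu=C_D(X'\setminus R)=C_H(\nu\cup R)$. By consistency, $\nu$ is individually
rational, no hospital would add a member of $R$, and no doctor would add any
other active contract outside $\nu$. So $\nu$ is stable.

Now let $\lambda$ be stable for a population as in (iii), and assume only that
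$\lambda\cap R^0=\emptyset$. Suppose $\lambda\cap R=\emptyset$ just before the
offer $x$. Every present doctor $d$ has $\lambda_d\subseteq X'\setminus R$.
Since $Y+x\subseteq C_D(X'\setminus R)$, every member of $Y+x$ would be added
to $\lambda$ by its doctor. By \eqref{eq:envy},
$C_H(\lambda\cup(Y+x))=\lambda$, so by substitutability no contract of
$\lambda$ is rejected. Hence $\lambda\cap R=\emptyset$ throughout. At the end
the same argument gives $C_H(\lambda\cup\nu)=\lambda$, and consistency gives
$C_d(\lambda\cup\nu)=\nu_d$.

The hypothesis of (iii) implies $\lambda\cap R^0=\emptyset$ by
substitutability, which proves (iii). The outcomes $\nu,\nu'$ of two orders of
offers both avoid $R^0$, so $\nu=C_D(\nu\cup\nu')=\nu'$.
\end{proof}

\subsection{Augmentations and histories}

\begin{definition}[Augmentation]
An augmentation $\tM$ of $M$ is a market obtained by adding finitely many
\emph{temporary} agents and \emph{new} contracts, each new contract involving
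a temporary agent. Every original agent $v$ keeps the capacity $q_v$, and the
extended choice function satisfies $\tC_v(A)=C_v(A)$ for $A\subseteq X$. The
augmentation is \emph{simple} if no two agents share more than one new
contract.
\end{definition}

All choice functions of $\tM$ are substitutable and consistent, and they stay
fixed over time.

\begin{definition}[Support]
A \emph{history} in $\tM$ starts from the empty population and consists of
finitely many single entries and exits, each followed by its continuation. The
augmentation \emph{supports} $\mu\in\Stable(M)$ if some history ends with
population $D\cup H$ and outcome $\mu$. It is \emph{common} if it supports
every $\mu\in\Stable(M)$.
\end{definition}

Following \citet{Yang2026}, $\kappa_M(\mu)$ denotes the least number of
temporary agents in an augmentation that supports $\mu$.

\section{A Common Augmentation May Need Linearly Many Agents}
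\label{sec:negative}

The obstruction in this section concerns a few pairs at a time. It can
therefore be repeated many times within one market.

\begin{example}[A cyclic market of cyclic blocks]
\label{ex:blocks}
Let $n=4r$. There are doctors $d_{iu}$ and hospitals $h_{jv}$, with
$i,j\in\mathbb Z_r$ and $u,v\in\mathbb Z_4$. All capacities are one, and each
doctor--hospital pair shares one contract, acceptable to both. The contract
between $d_{iu}$ and $h_{jv}$ has \emph{value}
\[
  4\bigl((j-i)\bmod r\bigr)+\bigl((v-u)\bmod 4\bigr).
\]
Doctors prefer lower values and hospitals prefer higher values. For $r=2$, the
matrix of values is
\[
  \begin{pmatrix}V&V+4\\V+4&V\end{pmatrix},
  \qquad
  V=\begin{pmatrix}0&1&2&3\\3&0&1&2\\2&3&0&1\\1&2&3&0\end{pmatrix},
\]
where $4$ is added entrywise.
\end{example}

Each agent has exactly one contract of each value $t\in\{0,\dots,n-1\}$. The
contracts of value $t$ thus form a perfect matching $\mu^t$. It is stable,
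since a blocking contract would need a value both below and above $t$.

For $i\in\mathbb Z_r$ and $t=4s+\ell$ with $0\le s<r$ and $\ell\in\{1,2\}$,
define the \emph{block}
\[
  G_{it}=\{(d_{iu},h_{i+s,\,u+\ell}):u\in\mathbb Z_4\}\subseteq\mu^t.
\]
There are $2r^2$ blocks, each involving eight agents. For each of the eight,
the next contract below the one in $G_{it}$ has value $t+1$ (for a doctor) or
$t-1$ (for a hospital). Because $\ell\in\{1,2\}$, this contract is with
another agent of the same block, and that agent prefers it to its own contract
in $G_{it}$.

In any augmentation the original agents still have capacity one, so they have
rankings that extend the original ones. A \emph{gap} of $G_{it}$ is the part of
one of its agents' rankings strictly between the contract in $G_{it}$ and the
next original contract. Only new contracts can lie in a gap.

\begin{lemma}[Every block needs an occupied gap]
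\label{lem:gap}
If an augmentation of Example~\ref{ex:blocks} supports a matching that contains
the block $G$, then a new contract lies in a gap of $G$.
\end{lemma}

\begin{proof}
List all tentative outcomes along a supporting history, and take the first that
contains $G$. Population events add no contracts to the outcome, so this one
arises from the acceptance of an offer $z\in G$. Suppose the doctors are
proposing; the other case is symmetric. Let $h$ be the hospital of $z$, and let
$(Y,R)$ be the state just before the offer. Then $z\notin Y$ and
$G\setminus\{z\}\subseteq Y$.

Let $e$ be the original contract that $h$ ranks next below $z$. Its doctor $d'$
holds a contract of $G\setminus\{z\}$ and prefers $e$ to it. Both parties of
$e$ are present, and $Y\subseteq\tC_D(X'\setminus R)$ by
Lemma~\ref{lem:continuation}(i), so $e\in R$. The same lemma gives
$\tC_h(Y\cup R)=Y_h$. Since $e$ is acceptable, $h$ holds a contract $y$ that it
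prefers to $e$. As $h$ accepts $z$, we have $z\succ_hy\succ_he$. Thus $y$ lies
in a gap of $G$.
\end{proof}

\begin{theorem}[Lower bound for common augmentations]
\label{thm:lower}
For every positive multiple $n$ of four, there is a marriage market with $n$
agents on each side for which every common augmentation has at least $n^2/8$
new contracts, and every simple common augmentation has at least $n/8$
temporary agents.
\end{theorem}

\begin{proof}
Take Example~\ref{ex:blocks}. A common augmentation supports every $\mu^t$, so
by Lemma~\ref{lem:gap} each of the $2r^2=n^2/8$ blocks has an occupied gap.
An agent and a value determine at most one block, so different blocks have
disjoint gaps. A new contract has at most one original party and therefore lies
in at most one gap. Hence at least $n^2/8$ new contracts involve original
agents. In a simple augmentation, each temporary agent is a party to at most
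$n$ of them.
\end{proof}

\begin{remark}
The bound allows temporary agents on both sides, with any capacities and any
substitutable and consistent choice functions. It also allows any agent to
leave and return any number of times.
\end{remark}

\section{One Temporary Agent Suffices for Each Target}
\label{sec:one}

Under substitutable choice a hospital need not have a ranking into which a
temporary doctor can be inserted. We instead let a new contract stand for a set
of original ones.

Let each new contract $p$ of an original hospital $h$ be assigned a nonempty set
$Z(p)\subseteq X_h$, the sets for different $p$ being disjoint. We call $p$ a
\emph{placeholder} for $Z(p)$. For a set $A$ of original contracts and
placeholders of $h$, define
\[
  \pi(A)=(A\cap X)\cup\bigcup_{p\in A\setminus X}Z(p)
\]
and
\begin{equation}
\label{eq:placeholder}
  \tC_h(A)=\bigl(C_h(\pi(A))\cap A\bigr)\cup
  \bigl\{p\in A\setminus X: Z(p)\cap C_h(\pi(A))\not\subseteq A\bigr\}.
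\end{equation}
The hospital chooses as though everything represented were on offer. It keeps a
placeholder while some chosen contract that it represents is missing.

\begin{lemma}[Placeholder extension]
\label{lem:extension}
The function $\tC_h$ is substitutable and consistent, agrees with $C_h$ on
original contracts, and respects the capacity $q_h$.
\end{lemma}

\begin{proof}
Agreement is immediate. Each chosen placeholder accounts for a different member
of $C_h(\pi(A))\setminus A$, so $|\tC_h(A)|\le|C_h(\pi(A))|\le q_h$.

Let $B\subseteq A$, so that $\pi(B)\subseteq\pi(A)$. An original contract in
$B\cap\tC_h(A)$ belongs to $C_h(\pi(B))$ and is chosen from $B$. If a
placeholder $p\in B$ is chosen from $A$, take
$z\in Z(p)\cap C_h(\pi(A))$ with $z\notin A$. Then $z\in\pi(B)$, so
$z\in C_h(\pi(B))\setminus B$, and $p$ is chosen from $B$. This proves
substitutability.

Suppose also that $\tC_h(A)\subseteq B$. Each member of $C_h(\pi(A))$ is either
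chosen from $A$ or represented by a chosen placeholder, so it lies in $\pi(B)$.
Hence $C_h(\pi(B))=C_h(\pi(A))$, and this set has the same intersection with
$B$ as with $A$. By \eqref{eq:placeholder}, $\tC_h(B)=\tC_h(A)$.
\end{proof}

A \emph{placeholder augmentation} is one in which original hospitals choose by
\eqref{eq:placeholder} and every new contract other than a placeholder is
\emph{internal}, that is, joins two temporary agents. Let $I$ be the set of
internal contracts. A temporary doctor $b$ is \emph{decoupled} if, for every
menu $A$,
\[
  \tC_b(A)=\tC_b(A\cap I)\cup
  \{p\in A_b\setminus I:p\in\tC_b((A\cap I)+p)\}.
\]
Her decision about any contract is then unaffected by which other placeholders
are on the menu.

\begin{lemma}[Replacing placeholders]
\label{lem:replace}
Let $\mu\in\Stable(M)$, and consider a placeholder augmentation whose temporary
doctors are decoupled. Suppose a history reaches an outcome $\nu^0$ at which
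\begin{enumerate}[label=(\alph*)]
\item all original hospitals and no original doctors are present;
\item $\pi(\nu^0_h)=\mu_h$ for every $h\in H$; and
\item no active placeholder outside $\nu^0$ would be added to $\nu^0$ by its
      doctor.
\end{enumerate}
Let the original doctors enter, then the temporary doctors exit, and then the
temporary hospitals exit. The resulting history ends at $\mu$.
\end{lemma}

\begin{proof}
\textit{Step 1: A comparison outcome.}
Put $L=\nu^0\cap I$, $Q=\nu^0\setminus I$, and $\lambda=\mu\cup L$. We claim
that $\lambda$ is stable for the current population together with $D$. It is
individually rational by substitutability. No original contract blocks it,
because $\mu$ is stable. By decoupling, an internal contract that blocked
$\lambda$ would block $\nu^0$. A placeholder in $Q$ represents part of $\mu_h$,
so its hospital would not add it. By (c) and decoupling, a placeholder outside
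$Q$ would not be added by its doctor. This proves the claim. By (b) and
\eqref{eq:placeholder}, $\tC_H(\lambda\cup\nu^0)=\lambda$, where the subscript
$H$ now covers all hospitals.

\textit{Step 2: The original doctors enter.}
Let $\nu$ be the outcome after the last entry. Applying
Lemma~\ref{lem:continuation}(iii) at each entry gives
\begin{equation}
\label{eq:sandwich}
  \tC_h(\mu\cup\nu)=\mu_h\quad(h\in H),
  \qquad
  C_d(\mu\cup\nu)=\nu_d\quad(d\in D).
\end{equation}
No internal contract is offered during these continuations. Indeed, none is
offered at the start, by Lemma~\ref{lem:continuation}(ii). A temporary doctor's
choice of internal contracts depends only on which of them are available, and
this changes only after an internal contract has been offered. Hence
$\nu\cap I=L$. By (c) and decoupling, $\nu$ contains no placeholder outside
$Q$, and every member of $Q$ would be added to $\nu$ by its doctor.

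Fix $h\in H$ and put $A=\nu_h\cap X$. Since $\nu$ is stable, \eqref{eq:envy}
gives $\tC_h(\nu_h\cup Q_h)=\nu_h$. As $\pi(\nu_h\cup Q_h)=A\cup\mu_h$, formula
\eqref{eq:placeholder} yields $A\subseteq C_h(A\cup\mu_h)$. By
\eqref{eq:sandwich} and consistency, $C_h(A\cup\mu_h)=\mu_h$. Therefore
$\nu\cap X\subseteq\mu$. The second half of \eqref{eq:sandwich} now gives
$\nu_d=C_d(\mu)=\mu_d$ for each $d\in D$. A hospital holding $\mu_h$ rejects
all of $Q_h$, so $\nu=\mu\cup L$.

\textit{Step 3: The temporary agents exit.}
When a temporary doctor leaves, hospitals propose. An original hospital loses
nothing through the exit. It could lose a contract later only if an original
doctor received an offer, which would have to come from an original hospital.
By Lemma~\ref{lem:continuation}(ii), no original hospital makes an offer, and
$\mu$ is undisturbed. Once the temporary doctors are gone, the temporary
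hospitals have no active contracts and leave without effect.
\end{proof}

In many-to-one markets we shall install the target one hospital at a time. The
next lemma describes the two kinds of entry involved.

\begin{lemma}[Single entries]
\label{lem:entries}
Consider a placeholder augmentation of a many-to-one market, and let
$\mu\in\Stable(M)$.
\begin{enumerate}[label=(\roman*)]
\item Suppose $h\in H$ enters while every present original doctor $d$ holds
      $\mu_d$, and no doctor of $\mu_h$ is present. If the placeholders
      available to $h$ form a set $Q$ with $\pi(Q)=\mu_h$, then $h$ chooses
      exactly $Q$.
\item Suppose $d\in D$ enters while every present original hospital $h$ holds a
      set $Y_h$ with $\pi(Y_h)=\mu_h$, and her hospital under $\mu$, if any, is
      present. Then she chooses $\mu_d$. Her hospital accepts, and drops only a
      placeholder whose represented contracts have now all arrived.
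\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the original contracts available to $h$ form a set $E$ disjoint from
$\mu_h$, and $C_h(\mu_h\cup E)=\mu_h$ by \eqref{eq:envy}. Thus
$\tC_h(Q\cup E)=Q$. In (ii), formula \eqref{eq:placeholder} shows that an active
contract of $d$ is available exactly when its hospital would add it to $\mu$.
Apply \eqref{eq:envy} to $d$, and then \eqref{eq:placeholder} to her hospital.
\end{proof}

\begin{theorem}[Historical completeness with one temporary agent]
\label{thm:one}
For every market $M$ and every $\mu\in\Stable(M)$, some simple augmentation with
a single temporary agent supports $\mu$. If $M$ is a many-to-one, responsive, or
marriage market, the augmentation can be chosen in the same class.
\end{theorem}

\begin{proof}
The temporary agent is a doctor $b$.

\textit{Case 1: General markets.}
For each hospital with $\mu_h\ne\emptyset$, create one placeholder $p_h$ for the
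whole set $\mu_h$, between $h$ and $b$. Let $b$ choose every contract on her
menu. The hospitals enter, and then $b$ enters and signs all the $p_h$.
Lemma~\ref{lem:replace} completes the history.

\textit{Case 2: Many-to-one markets.}
Use the same placeholders, but give $b$ capacity one and any ranking in which
all of them are acceptable. Let $b$ enter first. Then take the hospitals in
turn, letting $h$ enter and then the doctors of $\mu_h$. We show by induction
that after each turn the present original agents hold their contracts in $\mu$
and $b$ is unmatched.

If $\mu_h=\emptyset$, then $h$ makes no offer, by Lemma~\ref{lem:entries}(i).
Otherwise $h$ signs $p_h$ on entry. By Lemma~\ref{lem:entries}(ii), the doctors
of $\mu_h$ sign their target contracts, and $h$ drops $p_h$ when the last of
them arrives. Every earlier hospital holds its target set and would not add its
placeholder, so $b$ remains unmatched. After the last turn, the doctors
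unmatched in $\mu$ enter and make no offers. Finally $b$ exits without effect.

\textit{Case 3: Responsive markets, including marriage markets.}
Call $h$ \emph{full} if $|\mu_h|=q_h$. Each full hospital ranks $b$ immediately
below the worst member of $\mu_h$ and remains responsive. The other hospitals
have no contract with $b$. She has capacity one and finds all her contracts
acceptable, in any order. Then $\mu$ is stable in $\tM$, with $b$ unmatched.

Let the hospitals enter, followed by all doctors including $b$, and let $\nu$ be
the result. Lemma~\ref{lem:continuation}(iii) with $\lambda=\mu$ gives
\eqref{eq:sandwich}. Hence $|\nu_h|\le|\mu_h|$ for every hospital, and every
doctor matched in $\mu$ is matched in $\nu$. Counting contracts, as in the rural
hospitals theorem \citep{Roth1986}, shows that $b$ is unmatched in $\nu$ and
that $|\nu_h|=|\mu_h|$ for all $h$.

If $h$ is full, stability of $\nu$ implies that every member of $\nu_h$ is
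ranked above $b$, and so weakly above the worst member of $\mu_h$. Since $\mu_h$
consists of the $q_h$ best members of $\mu_h\cup\nu_h$, it follows that
$\nu_h\subseteq\mu_h$. If $h$ is not full, it chooses every acceptable member of
$\mu_h\cup\nu_h$, and again $\nu_h\subseteq\mu_h$. Thus $\nu=\mu$, and $b$ exits
without effect.
\end{proof}

\begin{remark}[Optimality]
Theorem~\ref{thm:one} gives $\kappa_M(\mu)\le1$. Equality occurs in the
three-by-three market of \citet{Yang2026}, and for $\mu^1$ in
Example~\ref{ex:blocks} by Lemma~\ref{lem:gap}. In Case~3 every nontrivial chain
begins with the entry of a doctor, so the bound holds under exactly the
many-to-one dynamics specified by Yang.
\end{remark}

\section{One Augmentation for the Whole Stable Set}
\label{sec:common}

The augmentation must now be fixed before the target is known, so the target has
to be conveyed by the order of events alone. Write $H=\{h_1,\dots,h_m\}$, number
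the contracts of $h_i$ as $x_{i1},x_{i2},\dots$ in any order, and let
$\Delta=\max_i|X_{h_i}|$. Indices $(i,j)$ always refer to pairs for which
$x_{ij}$ exists. With at most one contract per pair of agents, $\Delta\le|D|$.

\subsection{Many-to-one markets}

\begin{theorem}[Common augmentation of many-to-one markets]
\label{thm:common}
Every many-to-one market has a simple common augmentation that is many-to-one
and has $|H|+\Delta$ temporary agents. If the market is a responsive or a
marriage market, the augmentation can be chosen in the same class.
\end{theorem}

\begin{proof}
\textit{Step 1: The temporary agents.}
Add doctors $b_1,\dots,b_\Delta$ of capacity one and hospitals $a_1,\dots,a_m$.
For each $(i,j)$, create a contract $p_{ij}$ between $b_j$ and $h_i$, and a
contract $y_{ij}$ between $b_j$ and $a_i$. Hospital $a_i$ is responsive with
capacity $q_{h_i}$ and finds all its contracts acceptable. Doctor $b_j$ finds
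all her contracts acceptable and ranks those that exist as
\[
  p_{mj}\succ y_{mj}\succ p_{m-1,j}\succ y_{m-1,j}\succ\cdots\succ
  p_{1j}\succ y_{1j}.
\]
In general, let $p_{ij}$ be a placeholder for $\{x_{ij}\}$. If $M$ is
responsive, let $h_i$ instead remain responsive and rank $p_{ij}$ immediately
below $x_{ij}$, the one being acceptable exactly when the other is. Nothing in
this step refers to a target.

\textit{Step 2: The stages.}
Fix $\mu\in\Stable(M)$. At the start of stage $i$, the present agents are
$h_1,\dots,h_{i-1}$ and their doctors under $\mu$, all holding their contracts
in $\mu$. Stage $i$ extends this to $h_i$. Put $J=\{j:x_{ij}\in\mu\}$.

The stage opens with the entry of $a_i$ and then of the doctors $b_j$ with
$j\in J$. Each of them signs $y_{ij}$, her best active contract. Next $h_i$
enters. Each $b_j$ prefers $p_{ij}$ to $y_{ij}$, so all $p_{ij}$ with $j\in J$
are available to $h_i$.

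In the placeholder version, $h_i$ signs exactly these contracts, by
Lemma~\ref{lem:entries}(i). Hospital $a_i$ has nobody else to approach. The
doctors of $\mu_{h_i}$ then enter one at a time. By
Lemma~\ref{lem:entries}(ii), each signs her target contract $x_{ij}$ and
displaces $p_{ij}$. The best contract left to $b_j$ is $y_{ij}$, which $a_i$
accepts, so the chain never reaches an earlier hospital. At the end the $b_j$
and then $a_i$ exit, without affecting any original agent.

\textit{Step 3: A stage in the responsive version.}
Let $E$ be the set of contracts between $h_i$ and earlier doctors who prefer
$h_i$ to their assignment. By \eqref{eq:envy},
$C_{h_i}(\mu\cup E)=\mu_{h_i}$.

If $|J|<q_{h_i}$, no member of $E$ is acceptable to $h_i$, and we use no
temporary agents in this stage. Hospital $h_i$ enters and makes no offer. Each
of its doctors then enters and, by \eqref{eq:envy}, offers her target contract,
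which is accepted into a vacant seat.

If $|J|=q_{h_i}$, open the stage as in Step~2, and let $x_{ik}$ be the worst
member of $\mu_{h_i}$. All members of $\mu_{h_i}$ and all $p_{ij}$ with
$j\in J\setminus\{k\}$ rank above $p_{ik}$, and all members of $E$ rank below
it. On entry, $h_i$ therefore signs the $p_{ij}$ with $j\in J$. Now alternate
the following two events, beginning and ending with the first.
\begin{enumerate}[label=(\alph*)]
\item A doctor of $\mu_{h_i}$ enters. By \eqref{eq:envy} she offers her target
      contract. The hospital is full and its worst contract is $p_{ik}$, so
      $b_k$ is displaced and returns to $a_i$.
\item A present doctor $b_j$ with $j\ne k$ exits from her seat at $h_i$. The
      best available contract that $h_i$ does not hold is $p_{ik}$, so $b_k$
      fills the vacancy. Any other temporary doctor prefers her seat at $h_i$,
      so $a_i$ makes no offer.
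\end{enumerate}
After $q_{h_i}$ entries and $q_{h_i}-1$ exits, $h_i$ holds $\mu_{h_i}$. Then
$b_k$ and $a_i$ exit.

\textit{Step 4: The unmatched doctors.}
After stage $m$, every original hospital holds its target set and no temporary
agent is present. The doctors unmatched in $\mu$ enter and, by \eqref{eq:envy},
make no offers.
\end{proof}

\begin{remark}
The preferences of the temporary agents do not depend on those of the original
agents. In a marriage market, at most two temporary agents are present at any
date. Unlike Case~3 of Theorem~\ref{thm:one}, these histories use chains
initiated by both sides.
\end{remark}

\subsection{Many-to-many markets}

When doctors hold several contracts, a doctor's position is not settled until
all her hospitals are present, and the staged argument no longer applies. We
instead store the entire target in the relationships among temporary agents
before any original doctor arrives.

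We use the following observation. Suppose an agent always chooses the contracts
of a set $S$ when they are on the menu, and rejects each other contract exactly
when the part of $S$ on the menu satisfies a condition that is preserved under
enlargement. Such a rule is substitutable and consistent. So is a rule that
applies substitutable and consistent rules separately to disjoint groups of
contracts. In this subsection, the capacities of temporary agents are large
enough not to bind.

\begin{theorem}[Common augmentation of general markets]
\label{thm:general}
Every market has a simple common augmentation with $3(|H|+\Delta)$ temporary
agents.
\end{theorem}

\begin{proof}
\textit{Step 1: One switch for each contract.}
Add doctors $b_j,b'_j,w_j$ for $j\le\Delta$ and hospitals $a_i,a'_i,s_i$ for
$i\le m$. The \emph{cell} $(i,j)$ consists of a placeholder $p_{ij}$ for
$\{x_{ij}\}$ between $b_j$ and $h_i$, and one internal contract for each of the
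six pairs in the following table.
\begin{center}
\begin{tabular}{ll@{\qquad\qquad}ll}
\toprule
Doctor & Ranking in the cell & Hospital & Ranking in the cell\\
\midrule
$b_j$  & $a_i\succ a'_i$ & $a_i$  & $b'_j\succ w_j\succ b_j$\\
$b'_j$ & $a'_i\succ a_i$ & $a'_i$ & $b_j\succ b'_j$\\
$w_j$  & $s_i\succ a_i$  & $s_i$  & $w_j$\\
\bottomrule
\end{tabular}
\end{center}
Temporary agents treat different cells separately. In each cell they choose
their best internal contract on the menu. In addition, $b_j$ chooses $p_{ij}$
from a menu containing it exactly when $(b_j,a_i)$ is not on that menu. By the
observation above and Lemma~\ref{lem:extension}, this is a simple placeholder
augmentation. Its temporary doctors are decoupled.

Say that the cell is \emph{off} when the contracts held in it are $(b_j,a_i)$
and $(b'_j,a'_i)$. Say that it is \emph{on} when they are $(b_j,a'_i)$,
$(b'_j,a_i)$, and $p_{ij}$.

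\textit{Step 2: Set the switches.}
Fix $\mu\in\Stable(M)$. Let all $h_i,a_i,a'_i$ enter, followed by all
$b_j,b'_j$. These doctors obtain their first choices, and every cell is off.
For $j=1,\dots,\Delta$ in turn, let the hospitals $s_i$ with $x_{ij}\notin\mu$
enter. They have no active contracts, so nothing changes. Then let $w_j$ enter.

In a cell with $x_{ij}\notin\mu$, she signs with $s_i$, and nothing else
happens. In a cell with $x_{ij}\in\mu$, she turns to $a_i$ and displaces $b_j$.
Doctor $b_j$ then offers $p_{ij}$ and $(b_j,a'_i)$. Hospital $h_i$ accepts
$p_{ij}$ and drops nothing, because all its placeholders represent members of
$\mu_{h_i}$, and by substitutability it chooses every subset of $\mu_{h_i}$ in
full. Hospital $a'_i$ accepts $b_j$ and displaces $b'_j$, who moves to $a_i$ and
displaces $w_j$. The cell is now on, and no other cell has been affected.

Now $w_j$ exits. Only the $s_i$ lose contracts, and they have no other active
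contracts, so there are no offers. The $s_i$ then exit as well.

\textit{Step 3: Replace the placeholders.}
After the last round, cell $(i,j)$ is on if $x_{ij}\in\mu$ and off otherwise.
In an off cell $b_j$ holds $(b_j,a_i)$ and would not add $p_{ij}$. Conditions
(a)--(c) of Lemma~\ref{lem:replace} hold, and that lemma completes the history.
\end{proof}

\begin{corollary}[Order of growth]
\label{cor:growth}
Consider markets with at most $N$ agents and at most one contract per pair.
Fix one of four classes: marriage, responsive, many-to-one, or many-to-many
markets. Let $K(N)$ be the least number such that each such market in the class
has a simple common augmentation in the class with at most $K(N)$ temporary
agents. Then
\[
  \tfrac12\lfloor N/8\rfloor\le K(N)\le 3N,
\]
and $K(N)\le N$ for the first three classes.
\end{corollary}

\begin{proof}
For $N\ge8$, apply Theorem~\ref{thm:lower} with $n=4\lfloor N/8\rfloor$; its
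market lies in all four classes. The upper bounds follow from
Theorems~\ref{thm:common} and~\ref{thm:general}, since $|H|+\Delta\le N$.
\end{proof}

Theorem~\ref{thm:lower} bounds the number of new contracts for all common
augmentations, but the number of agents only for simple ones. That restriction
cannot be removed.

\begin{theorem}[Several new contracts per pair]
\label{thm:five}
Every market has a common augmentation, not necessarily simple, with five
temporary agents.
\end{theorem}

\begin{proof}
\textit{Step 1: The temporary agents.}
Assign to the outcomes $\mu\in\Stable(M)$ distinct words $\sigma_\mu$ of one
common positive length over $\{1,2,3\}$, with no two consecutive letters equal.
Let $W$ be the set of nonempty prefixes of these words. Add a hospital $a$ and
doctors $b,w_1,w_2,w_3$. Create contracts $\alpha_\sigma,\beta_\sigma$ between
$b$ and $a$ for each $\sigma\in W$, and a contract $\gamma_k$ between $w_k$ and
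$a$. For each $x\in X$, create a placeholder $p_x$ for $\{x\}$ between $b$ and
the hospital of $x$. From any menu, the temporary agents choose every contract
except as follows.
\begin{itemize}
\item Hospital $a$ rejects $\alpha_\sigma$ if $\beta_\sigma$ is on the menu.
      Writing $\sigma=\tau k$, it also rejects $\alpha_\sigma$ if $\gamma_k$ is
      on the menu and either $\tau$ is empty or $\beta_\tau$ is on the menu.
\item Doctor $b$ rejects $\beta_\sigma$ if $\alpha_\sigma$ is on the menu. She
      rejects $p_x$ if $\alpha_{\sigma_\mu}$ is on the menu for every stable
      $\mu$ containing $x$.
\end{itemize}
These rules have the form in the observation above, and the doctors are
decoupled.

\textit{Step 2: Spell the target.}
Fix $\mu$. Let all hospitals enter, followed by $b$, who signs exactly the
contracts $\alpha_\sigma$. For each successive letter $k$ of $\sigma_\mu$, let
$w_k$ enter and then exit. Between these visits, $b$ and $a$ hold
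$\beta_\sigma$ for $\sigma$ in some set $U\subseteq W$, and $\alpha_\sigma$ for
the other words. Initially $U$ is empty.

When $w_k$ enters, $a$ accepts $\gamma_k$. It drops each held
$\alpha_{\tau k}$ for which $\tau$ is empty or in $U$, and $b$ replaces it by
$\beta_{\tau k}$. This causes no further rejection, since $\gamma_k$ is the only
active contract of its kind and no word repeats a letter consecutively. When
$w_k$ exits, the contracts available to $a$ are those it holds and the
$\alpha_\sigma$ with $\sigma\in U$. It rejects the latter and makes no offer.

By induction, after $t$ visits $U$ consists of the words of $W$ that are
subsequences of the first $t$ letters of $\sigma_\mu$. A word of full length
therefore enters $U$ only at the last visit, and that word is $\sigma_\mu$. At
this visit $b$ offers exactly the placeholders $p_x$ with $x\in\mu$, and all are
accepted. She would add no other placeholder, since she still holds
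$\alpha_{\sigma_{\mu'}}$ for every $\mu'\ne\mu$. Lemma~\ref{lem:replace}
completes the history.
\end{proof}

\section{Interpretation and Further Questions}
\label{sec:discussion}

\subsection{What an analyst must know}

An analyst who knows that nobody outside the terminal market ever took part can
sometimes exclude stable outcomes. By Theorem~\ref{thm:one}, this power vanishes
if even one past participant may have been overlooked, when nothing is known
about how the original agents regarded her. A positive cap on the number of
former participants thus excludes nothing.

Theorems~\ref{thm:common} and~\ref{thm:general} concern a better informed
analyst, who knows every past participant and every preference but not the
order of events. For each terminal market, there is a past population for which
this knowledge still excludes nothing. In the market of
Theorem~\ref{thm:lower}, by contrast, every known population of fewer than $n/8$
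former participants, with one contract per pair, rules out some stable matching.

\subsection{Dependence on the continuation rule}

Lemma~\ref{lem:continuation} shows that the order of offers is irrelevant to all
our results. With a second temporary agent, reaching a single target does not
depend on proposal chains at all.

\begin{proposition}
For every market $M$ and every $\mu\in\Stable(M)$, there is a simple
augmentation with two temporary agents, of nonbinding capacity, whose unique
stable outcome is $\mu$. Hence $\mu$ is reachable under any rule that selects a
stable outcome after each event and keeps the inherited outcome whenever it is
stable.
\end{proposition}

\begin{proof}
Add one doctor and one hospital, each of whom chooses every contract on the
menu. Give each original agent $v$ with $\mu_v\ne\emptyset$ a placeholder $p_v$
for $\mu_v$ with the temporary agent on the other side, using
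\eqref{eq:placeholder} for doctors as well. Then $\mu$ is stable, and remains so
when temporary agents leave.

Let $\nu$ be stable in $\tM$ and put $A=\nu\cap X$. If $\mu_v\ne\emptyset$,
stability gives $\tC_v(\nu+p_v)=\nu_v$, and so $A_v\subseteq C_v(A\cup\mu)$. If
$\mu_v=\emptyset$, this inclusion is individual rationality. A member of
$A\setminus\mu$ would therefore block $\mu$, so $A\subseteq\mu$. By
\eqref{eq:placeholder}, a member of $\mu\setminus A$ would then block $\nu$.
Thus $A=\mu$, and $\nu$ contains no placeholders. For the last claim, let
everyone enter and then let the temporary agents exit.
\end{proof}

\subsection{Limits of the results}

As in \citet{Yang2026}, the positive results are existence statements: we choose
how the original agents evaluate their temporary partners. They do not say that
a given stable outcome is likely under random turnover. In many-to-many markets
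our temporary agents hold several contracts at once, and the augmentation of
Theorem~\ref{thm:five} has more contracts than $M$ has stable outcomes. The
lower bound uses the requirement that original capacities stay fixed.

Two quantitative questions remain. For $n$-by-$n$ marriage markets with $n$
divisible by four, the worst-case size of a simple common augmentation lies
between $n/8$ and $2n$, and we have not determined the constant. Nor do we
characterize the pairs $(M,\mu)$ with $\kappa_M(\mu)=0$. The hardness result of
\citet{Cheng2016} concerns histories with entry only.

\section{Conclusion}

Historical completeness requires neither responsive preferences nor a large
supporting population. Under substitutable and consistent choice, one suitably
chosen former participant accounts for any given stable outcome. A single
population of former participants can also account for all stable outcomes at
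once. With fixed capacities and one contract per pair, its worst-case size is
linear in the size of the market, and this order is already necessary for
marriage markets.

\begin{thebibliography}{99}
\bibitem[Cheng(2016)]{Cheng2016}
C.~T. Cheng.
On the stable matchings that can be reached when the agents go marching in one
by one.
\emph{SIAM Journal on Discrete Mathematics}, 30:2047--2063, 2016.
\end{thebibliography}

\end{document}
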